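# A Selection-Free Proof of the Bounded Ability Estimation Theorem for Computerized Adaptive Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Computerized adaptive testing (CAT) estimates a student's ability from a few questions chosen for that student. The BECAT framework of Zhuang et al. selects questions whose weighted gradient imitates that of the whole question bank, and its main theorem bounds the expected estimation error after a gradient step. The original proof sets up a descent recursion, passes from the subset to the bank through a gradient-matching assumption, and estimates the bank gradient by inverse probabilities. In this paper, we show that none of these three stages is needed. The two possible answers to a question pull the estimate in opposite directions, and the pulls cancel on average. Applying this fact once at the target and once at the current estimate proves the theorem in a few lines, in every dimension. The resulting bound is sharper than the original and holds for every weighted subset.

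## 1 Introduction

Standardized examinations and online learning platforms need to measure ability without asking too many questions. Computerized Adaptive Testing (CAT) does so by alternating two components. A response model, usually from Item Response Theory (IRT), turns the answers so far into an estimate $\theta^t$. A selection algorithm then picks the next question from a bank $Q$.

Since the true ability is never observed, Zhuang et al. [1] take as their target the estimate $\theta^*$ that answers to all of $Q$ would produce. Their framework, BECAT, greedily builds a weighted subset $S$ whose gradient is close to that of $Q$, with unknown answers drawn from the current model. Its main guarantee [1, Theorem 1] bounds $\mathbb{E}\|\theta^{t+1}-\theta^*\|^2$ in terms of a gradient-matching error $\epsilon$ and an inverse-probability factor $H_p$.

The only proof of this guarantee known to us is the original one, which adapts the convergence analysis of coresets [2]. Most of its work goes into estimating a gradient evaluated at $\theta^*$ under answers drawn at a different point, $\theta^t$. This mismatch is where $\epsilon$ and $H_p$ enter. Our key idea is that *at $\theta^*$ only a sign is needed, and we can choose the answers to obtain that sign*. We then average gradients only at $\theta^t$, where the probabilities cancel. Our contributions are the following:

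- We give a short, self-contained proof of the BECAT bound. It uses no descent recursion, no comparison between subset and bank, and no estimate of inverse probabilities.
- The same proof gives more: $\epsilon$ can be replaced by $0$ and $H_p$ by $1$, whichever questions were selected.
- As a separate supplement, we treat L2-regularized IRT, which [1] names as an example but whose penalty term is absent from the original calculation.

## 2 Problem Definitions

We first fix the setting, which is that of [1, Section 2.1 and Appendix B], and then recall the bound to be proved.

### 2.1 Preliminaries

Abilities range over a convex set $\Theta\subseteq\mathbb{R}^d$. A student of ability $\theta$ answers question $q_i$ correctly with probability $f_i(\theta)\in(0,1)$, where $f_i$ is differentiable. Thus $p_\theta(q_i,1)=f_i(\theta)$ and $p_\theta(q_i,0)=1-f_i(\theta)$. The loss of the answer $y_i\in\{0,1\}$ is the cross-entropy

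$$l_i(\theta;y_i)=-\log p_\theta(q_i,y_i). \tag{1}$$

The target $\theta^*\in\Theta$ minimizes the loss of the student's answers to the whole bank.

A *weighted subset* is a set $S\subseteq Q$ with weights $\gamma_j\ge0$, normalized as in [1, Appendix B] so that $\sum_{j\in S}\gamma_j=1$. From the current estimate $\theta^t\in\Theta$, gradient descent with learning rate $1/\alpha$ gives

$$\theta^{t+1}=\theta^t-\frac1\alpha\nabla L(\theta^t;y),\qquad\text{where}\quad L(\theta;y)=\sum_{j\in S}\gamma_j\,l_j(\theta;y_j). \tag{2}$$

We do not require $\theta^{t+1}\in\Theta$. As in [1, Eqs.(7), (24) and (26)], the expectation $\mathbb{E}$ is over answers $y_j\sim p_{\theta^t}(q_j,\cdot)$, with $\theta^t$, $S$ and the weights held fixed.

**Definition 1** (Standing assumptions). The assumptions of [1, Theorem 1] are the following, for all $\theta\in\Theta$, all questions $i$ and all answers $y$:

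- *Strong convexity:* $L(\cdot\,;y)$ is $\alpha$-strongly convex on $\Theta$, with $\alpha>0$.
- *Bounded gradients:* $\|\nabla l_i(\theta;y_i)\|\le\sigma_l$ and $\|\nabla f_i(\theta)\|\le\sigma_f$.
- *Bounded distance:* $\|\theta-\theta^*\|\le D$.

Since the weights sum to one, $\|\nabla L\|\le\sigma_l$ on $\Theta$. Strong convexity means that $L(\theta')\ge L(\theta)+\langle\nabla L(\theta),\theta'-\theta\rangle+\frac\alpha2\|\theta'-\theta\|^2$ for $\theta,\theta'\in\Theta$. Adding the same inequality with $\theta$ and $\theta'$ exchanged gives the form we use:

$$\alpha\|\theta-\theta'\|^2\le\langle\nabla L(\theta)-\nabla L(\theta'),\,\theta-\theta'\rangle. \tag{3}$$

### 2.2 The BECAT Bound

For the subset chosen by BECAT, let $\epsilon\ge0$ bound the expected norm of the difference between the subset gradient and the bank gradient. Under Definition 1, [1, Theorem 1] states that

$$\mathbb{E}\|\theta^{t+1}-\theta^*\|^2\le\frac{2\epsilon D\alpha+\sigma_l^2+2\sigma_fD\alpha\,H_p(\theta^t,\theta^*)}{\alpha^2}, \tag{4}$$

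where

$$H_p(\theta^t,\theta^*)=\mathbb{E}_{(q,y)\sim p_{\theta^t}}\left[\frac1{p_{\theta^*}(q,y)}\right].$$

As an average of reciprocals of probabilities, $H_p$ is at least $1$. The inequalities $\epsilon\ge0$ and $H_p\ge1$ are all that we will use about these two quantities.

## 3 The Selection-Free Bound

In this section, we state our strengthening of Eq.(4) and describe the idea behind it. Complete proofs are in Appendices A and B.

**Theorem 1** (Expected error bound for every subset). *Under Definition 1, for every weighted subset $S$, the update in Eq.(2) satisfies*

$$\mathbb{E}\|\theta^{t+1}-\theta^*\|^2\le\frac{\sigma_l^2+2\sigma_fD\alpha}{\alpha^2}. \tag{5}$$

*In particular, Eq.(4) holds.*

The proof rests on one identity: the gradients for a correct and a wrong answer, each multiplied by its probability, are $-\nabla f_j$ and $+\nabla f_j$. At $\theta^*$, this lets us choose answers for which the term containing $\nabla L(\theta^*)$ in Eq.(3) can be discarded, which bounds the current error. At $\theta^t$, it shows that the gradient has mean zero and mean length at most $2\sigma_f$. The new mean squared error is therefore the current squared error plus the variance of the step, and both are bounded.

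### 3.1 Regularized Losses and Observed Answers

Theorem 1, like the calculation in [1, Eq.(26)], concerns the loss in Eq.(1). In practice one often adds an L2 penalty and uses the observed answers. The next result covers these variants for the classic IRT model, whose ability is a scalar, and in two multidimensional situations. It plays no part in the proof of Theorem 1.

**Theorem 2.** *Fix any answers, and replace Eq.(1) by any differentiable losses with $\|\nabla l_i\|\le\sigma_l$ on $\Theta$. Suppose that one of the following holds:*

*(a) $L$ is $\alpha$-strongly convex, and $\Theta$ is an interval of $\mathbb{R}$ or a Euclidean ball centered at $\theta^*$.*

*(b) The bank loss $L_Q=\frac1{|Q|}\sum_{i\in Q}l_i$, whose minimizer is $\theta^*$, is $\alpha$-strongly convex, and $\theta^{t+1}\in\Theta$.*

*Then*

$$\|\theta^{t+1}-\theta^*\|\le\sigma_l/\alpha. \tag{6}$$

When these hypotheses hold for all answers, squaring Eq.(6) and averaging gives Eq.(4) under any distribution of the answers. Case (b) is a standard argument (see [3, Appendix B.1]), included for completeness.

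## 4 Results and Discussion

**Comparison with the Original Proof.** Table 1 lists the stages of the proof in [1] and what becomes of them. The proof of Theorem 1 uses neither the selection rule, nor any question outside $S$, nor the optimality of $\theta^*$.

Table 1: The two proofs. Equation numbers in the left column refer to [1].

| Stage in [1] | Here |
|---|---|
| A descent recursion, obtained from two inequalities on loss values (Eqs.(21)–(24)) | Replaced by one use of Eq.(3) and the vanishing of a cross term |
| Transfer from subset to bank, through the $\epsilon$-assumption motivated by Lemma 1 (Eqs.(13)–(18)) | Removed |
| Estimate of the bank gradient at $\theta^*$ by inverse probabilities (Eq.(26)) | Removed, since only a sign is used at $\theta^*$ and the probabilities cancel at $\theta^t$ |

**What the Bound Measures.** The short proof also clarifies the meaning of Eq.(4).

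(1) *The bound does not distinguish selection algorithms.* A random or badly chosen subset satisfies Eq.(5) as long as Definition 1 holds. Selection can matter only through the constants in that definition.

(2) *The bound is not a convergence statement.* Eq.(9) below shows that $\mathbb{E}\|\theta^{t+1}-\theta^*\|^2\ge\|\theta^t-\theta^*\|^2$. This is natural, because answers sampled from the current model carry no new information about the student. Moreover, Eq.(8) applies with any point of $\Theta$ in place of $\theta^t$, so all of $\Theta$ already lies within $\sigma_l/\alpha$ of $\theta^*$.

These observations concern the inequality alone. They do not bear on the experiments in [1], where estimates are fitted to the student's own responses.

## 5 Related Works

**Computerized Adaptive Testing.** The setting and the bound in Eq.(4) are due to Zhuang et al. [1], whose work is the closest to ours. Their selection rule and their analysis build on the CRAIG coresets of Mirzasoleiman, Bilmes and Leskovec [2]. The survey [4] places this subset-selection approach among other CAT methods, and [5] proposes a closed-form rule for choosing the subset.

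**Strong Convexity with Bounded Gradients.** It is well known that these two assumptions confine the domain to a ball around the minimizer. Rakhlin, Shamir and Sridharan [3] use this to bound the initial error of stochastic gradient descent. Nguyen et al. [6] point out that the two assumptions therefore cannot both hold on all of $\mathbb{R}^d$. Our Eq.(8) is a variant of this argument, with a choice of answers taking the place of optimality. We have not seen that choice used for this purpose elsewhere.

Confinement alone does not give Eq.(4), because the update can leave $\Theta$. For example, take $\Theta=[a,b]$, every $f_j'>0$ and all answers correct. Then $L'(\theta^t)\le L'(b)-\alpha(b-\theta^t)<-\alpha(b-\theta^t)$, so $\theta^{t+1}>b$.

Bubeck, Lee and Singh [7, Section 1.2] use the fact that the minimizer of $L$ lies within $\|\nabla L(\theta)\|/\alpha$ of $\theta-\nabla L(\theta)/\alpha$. Theorem 2(a) is an analogue for a point $\theta^*$ that need not minimize $L$.

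**Gradients under Model-Sampled Labels.** The fact that the log-likelihood gradient has mean zero under its own model is the classical score identity. The splitting of a mean squared error into squared bias and variance is equally standard. The mean norm of this gradient is known in active learning as the expected gradient length [8, 9]. Our contribution is to combine these facts with the choice of answers at $\theta^*$.

## 6 Conclusion

This paper gives a short proof of the expected estimation error bound of BECAT. One identity for binary responses, used at the target and at the current estimate, replaces the coreset convergence analysis and removes both $\epsilon$ and $H_p$ from the bound. Because the result holds for every subset, a guarantee that explains the benefit of question selection will need a different form.

## A Proof of Theorem 1

**Theorem 1** (restated). *Under Definition 1, every weighted subset satisfies $\alpha^2\,\mathbb{E}\|\theta^{t+1}-\theta^*\|^2\le\sigma_l^2+2\sigma_fD\alpha$. In particular, Eq.(4) holds.*

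*Proof.* Put $u=\theta^t-\theta^*$, $g=\nabla L(\theta^t;y)$, $r=\alpha\|u\|$ and $c=\mathbb{E}\|g\|$. Differentiating Eq.(1) gives

$$p_\theta(q_j,1)\,\nabla l_j(\theta;1)=-\nabla f_j(\theta),\qquad p_\theta(q_j,0)\,\nabla l_j(\theta;0)=\nabla f_j(\theta). \tag{7}$$

At $\theta=\theta^*$, the opposite signs show that each $j\in S$ has an answer $\bar y_j$ with $\langle\nabla l_j(\theta^*;\bar y_j),u\rangle\ge0$. For these answers, Eq.(3) yields

$$\alpha\|u\|^2\le\langle\nabla L(\theta^t;\bar y),u\rangle\le\sigma_l\|u\|,\qquad\text{so}\quad r\le\sigma_l. \tag{8}$$

At $\theta=\theta^t$, adding the two identities in Eq.(7) gives $\mathbb{E}\nabla l_j(\theta^t;y_j)=0$, and adding their norms gives $\mathbb{E}\|\nabla l_j(\theta^t;y_j)\|\le2\sigma_f$. Hence $\mathbb{E}g=0$ and $c\le2\sigma_f$. Therefore

$$\alpha^2\,\mathbb{E}\|\theta^{t+1}-\theta^*\|^2=\mathbb{E}\|\alpha u-g\|^2=r^2+\mathbb{E}\|g\|^2\le\sigma_l(r+c)\le\sigma_l^2+rc. \tag{9}$$

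The first inequality uses $r\le\sigma_l$ and $\|g\|\le\sigma_l$. The second is $(\sigma_l-r)(\sigma_l-c)\ge0$. Finally $rc\le\alpha D\cdot2\sigma_f$, which proves Eq.(5). Eq.(4) follows because $\epsilon\ge0$ and $H_p\ge1$. $\square$

## B Proof of Theorem 2

**Theorem 2** (restated). *For any differentiable losses with $\|\nabla l_i\|\le\sigma_l$ on $\Theta$, each of the conditions (a) and (b) in Section 3.1 implies $\|\theta^{t+1}-\theta^*\|\le\sigma_l/\alpha$.*

*Proof.* (a) Choose a unit vector $v$ with $\theta^{t+1}-\theta^*=\|\theta^{t+1}-\theta^*\|\,v$. Put $s=\max\{0,\langle\theta^t-\theta^*,v\rangle\}$ and $z=\theta^t-sv$.

The point $z$ lies in $\Theta$. For an interval, it equals $\theta^t$ or $\theta^*$. For a ball, $\|z-\theta^*\|^2=\|\theta^t-\theta^*\|^2-s^2$.

Eq.(3) gives $\alpha s\le\langle\nabla L(\theta^t)-\nabla L(z),v\rangle$ when $s>0$, and both sides vanish when $s=0$. Hence

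$$\alpha\|\theta^{t+1}-\theta^*\|=\alpha\langle\theta^t-\theta^*,v\rangle-\langle\nabla L(\theta^t),v\rangle\le\alpha s-\langle\nabla L(\theta^t),v\rangle\le-\langle\nabla L(z),v\rangle\le\sigma_l.$$

(b) Put $w=\theta^{t+1}-\theta^*$. Since $\theta^*$ minimizes $L_Q$ on the convex set $\Theta$, we have $\langle\nabla L_Q(\theta^*),w\rangle\ge0$. Eq.(3), applied to $L_Q$, then gives $\alpha\|w\|^2\le\langle\nabla L_Q(\theta^{t+1}),w\rangle\le\sigma_l\|w\|$. $\square$
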